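# A Barrier Dichotomy for Average Reward Policy Search in Ergodic Predictive State Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average reward optimization in linear predictive state representations (PSRs), with rewards linear in the state, over policies that are strictly positive, Hölder continuous functions of the predictive state. We first show that in every such system the average reward exists and is analytic in the policy. We then consider policy mirror ascent with exact evaluation, for a separable regularizer that is smooth, strictly convex and steep at the boundary, in systems that are ergodic under uniformly random actions. We prove that three statements are equivalent:

- The regularizer is a barrier, that is, it is infinite on the boundary of the simplex.
- The regularized optimality equation has a bounded solution in every such system, at every temperature.
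- In every such system the mirror ascent flow exists for all time, and its average reward converges to the best that any history-dependent policy can obtain from a recurrent state.

Thus the logarithmic barrier always succeeds, and it also does so in discrete time with backtracking. In contrast, the natural policy gradient flow breaks down in finite time, short of the optimum, in a communicating POMDP with four hidden states. Every bounded regularizer fails in a seven-dimensional system built from two probability clocks.

## 1. Introduction

A linear predictive state representation (PSR) describes a partially observable system by finitely many predictions about its future (Littman et al., 2001). Every finite POMDP has such a description, and so do some systems with no finite hidden state model (Jaeger, 2000). Grinberg & Precup (2013) added rewards to this framework and proved that, under ergodicity, the average reward of a finite state controller is a rational function of its parameters. They left two directions open: to develop policy search methods suited to PSRs, and to understand policies that act on the predictive state itself, as in Aberdeen et al. (2007). Such policies are natural because the predictive state is a sufficient statistic. However, they produce a Markov chain on a continuum, to which the finite dimensional analysis does not apply.

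Existing theory treats this chain under additional assumptions. The average reward optimality equation of a POMDP is known to have a bounded solution under accessibility, coupling or filter contraction conditions (Platzman, 1980; Borkar, 2000; Hsu et al., 2006; Demirci et al., 2024; Hsu, 2026), and it can fail to have one otherwise. Global guarantees for the natural policy gradient (Kakade, 2001) cover finite MDPs (Even-Dar et al., 2009; Agarwal et al., 2021), regularized discounted problems on general spaces (Kerimkulov et al., 2023), and certain queueing models (Grosof et al., 2024). For discounted POMDPs they hold up to an error due to finite memory (Cayci et al., 2024).

In Section 4 we determine exactly which separable mirror ascent flows work in all ergodic linear PSRs. The answer depends on whether the regularizer is infinite at probability zero. If it is, the regularized optimality equation is always solvable, and the flow reaches the optimal average reward of the recurrent states in the limit, from every initial policy in our class. This holds even when the ordinary optimality equation has no bounded solution. If the regularizer is finite at zero, as the Shannon and Tsallis entropies are, both conclusions fail in some system.

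Section 3 provides the foundation. It shows that the average reward of a positive Hölder policy is analytic in the policy in every linear PSR, and it bounds the effect of errors in the state when the system is ergodic.

Several of our tools are borrowed. Predictions from comparable priors are known to merge (Blackwell & Dubins, 1962), and exponential filter stability under observability is proved by Golowich et al. (2022). Wedge products were used to obtain a spectral gap for uncontrolled quantum trajectories, under a purification assumption, by Benoist et al. (2019; 2024). The identity between a mirror ascent flow and a path of regularized optima is known in finite dimensions (Alvarez et al., 2004; Müller & Cayci, 2024). The main new steps are an a priori bound for the regularized equation (Lemma 6) and the counterexamples that match it. All proofs are in the appendix.

## 2. Background and notation

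The action and observation sets $\mathcal A$ and $\mathcal O$ are finite, and $\Delta$ is the set of distributions on $\mathcal A$. A history is a sequence $w=a_1o_1\dots a_to_t$, and $w_t$ is the random history after $t$ steps. A *general policy* $\sigma$ assigns a distribution $\sigma(\cdot|w)\in\Delta$ to every history. We write $\sigma(w)$ for the product of the probabilities it gives to the actions in $w$. Policies do not see rewards unless these are part of the observation.

### 2.1. Predictive state representations

An $n$-dimensional linear PSR has parameters $\mathbf m_*$, $\{\mathbf M_{ao}\}$ and $\mathbf p_0$, with $\sum_o\mathbf M_{ao}\mathbf m_*=\mathbf m_*$ for all $a$. Put

$$G_w=\mathbf M_{a_to_t}^\top\cdots\mathbf M_{a_1o_1}^\top,\qquad \mathrm P_x(w)=\mathbf m_*^\top G_wx .$$

We take the representation to be minimal: the vectors $G_w\mathbf p_0$ span $\mathbb R^n$, and the numbers $\mathrm P_x(w)$ determine $x$. The *state space* is

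$$K=\{x\in\mathbb R^n:\ \mathbf m_*^\top x=1,\ \ \mathrm P_x(w)\ge0\text{ for all }w\}.$$

It is convex and contains $\mathbf p_0$. By minimality it is compact.

From $x\in K$ under $\sigma$, the history $w$ has probability $\sigma(w)\mathrm P_x(w)$ and leads to the state $x_w=G_wx/\mathrm P_x(w)\in K$. We write $\mathrm E_x^\sigma$ for the expectation and $x_t=x_{w_t}$. If $\mathrm P_x(w)=0$ then $G_wx=0$, and expressions such as $\mathrm P_x(w)f(x_w)$ are read as zero.

A *linear predictive state reward process* (PRP) is a linear PSR whose expected rewards are linear in the state (Grinberg & Precup, 2013). We only use the fact that the expected reward $r_a(x)$ of action $a$ in state $x$ is linear in $x$. This covers every finite POMDP whose rewards are observed, or whose beliefs are determined by their predictions.

Let $\mathbf M_*=|\mathcal A|^{-1}\sum_{a,o}\mathbf M_{ao}$. We call the system *ergodic* if $\mathbf M_*-\mathbf I$ has rank $n-1$. This is the rank condition in Lemma 1 of Grinberg & Precup (2013), imposed on the uniform policy alone. It holds for a POMDP whose hidden chain has a single closed class under uniform actions, because $\mathbf M_*$ is obtained from that chain's transition matrix by restricting to a subspace and taking a quotient.

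### 2.2. Predictive state policies

Let $\mathcal H$ be the Banach algebra of functions on $K$ with finite norm

$$\|f\|=\|f\|_\infty+[f],\qquad [f]=\sup_{x\ne y}\frac{|f(x)-f(y)|}{|x-y|^{1/2}} .$$

The class $\Pi$ consists of the maps $\pi:K\to\Delta$ whose components $\pi_a$ are strictly positive and belong to $\mathcal H$. It contains every softmax of Lipschitz functions of the state. The subset $\Pi_R$ is defined by $\|\pi_a\|\le R$ and $\pi_a\ge1/R$ for all $a$. Put

$$U_af(x)=\sum_o\mathrm P_x(ao)f(x_{ao}),\qquad U_\pi=\sum_a\pi_aU_a,\qquad r_\pi=\sum_a\pi_ar_a .$$

We write $r=(r_a)_a$ and $Uf=(U_af)_a$ for the corresponding vectors.

A subset of $K$ is *invariant* if it contains $x_{ao}$ whenever it contains $x$ and $\mathrm P_x(ao)>0$. A *recurrent class* is a minimal nonempty closed invariant set. These notions do not depend on a policy.

### 2.3. Regularizers

**Definition 1.** *A regularizer is a smooth function $\varphi$ on $(0,\infty)$ with $\varphi''>0$ and $\varphi'(0+)=-\infty$. It is a barrier if $\varphi(0+)=+\infty$.*

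For example, $-\log u$ is a barrier, while $u\log u$ and $-\sqrt u$ are not. After adding a constant we may assume $\varphi\ge0$ on $(0,1]$. With $\varphi(0)=\varphi(0+)$, define

$$\psi(u)=\sum_a\varphi(u_a),\qquad \Phi(z)=\max_{u\in\Delta}\{u\cdot z-\psi(u)\}\quad(z\in\mathbb R^{\mathcal A}).$$

The maximizer is strictly positive, and it is characterized by $z_a-\varphi'(u_a)$ being independent of $a$. By the implicit function theorem $\Phi$ is smooth, and the maximizer equals $\nabla\Phi(z)$. Moreover $\Phi$ is convex and nondecreasing, with $\Phi(z+\lambda\mathbf 1)=\Phi(z)+\lambda$.

## 3. The stationary behavior of predictive state policies

We begin with a contraction estimate. Let $x\wedge y=xy^\top-yx^\top$, with the Frobenius norm, and define

$$D_T(x,y,\sigma)=\sum_{|w|=T}\sigma(w)\,|G_wx\wedge G_wy|^{1/2}.$$

This measures how far apart two states remain after both are updated with the same history.

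**Lemma 1.** *Fix a linear PSR and a barrier. For all $B,\varepsilon>0$ there is $T_0$ such that, for all $T\ge T_0$, $x,y\in K$ and general policies $\sigma$,*

$$\mathrm E_x^\sigma\sum_{t<T}\psi(\sigma(\cdot|w_t))\le BT\quad\Longrightarrow\quad D_T(x,y,\sigma)\le\varepsilon|x-y|^{1/2}.$$

The policy needs to explore only on average, and only from $x$. This weak hypothesis will be essential in Section 4. For policies in $\Pi$ it holds automatically, which leads to the main result of this section.

**Theorem 2.** *In every linear PRP the following hold.*

1. *The number of recurrent classes is $\dim\ker(\mathbf M_*-\mathbf I)$.*
2. *For $\pi\in\Pi$, the average reward $J_\pi(x)=\lim_T\frac1T\sum_{t<T}U_\pi^tr_\pi(x)$ exists, and there is a bias $h_\pi\in\mathcal H$ with $J_\pi+h_\pi=r_\pi+U_\pi h_\pi$. The maps $\pi\mapsto J_\pi$ and $\pi\mapsto h_\pi$ are real analytic from $\Pi$ to $\mathcal H$.*
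3. *Suppose the system is ergodic, with recurrent class $Z$. Then $U_\pi$ has a unique stationary distribution $\mu_\pi$, which is carried by $Z$, and $J_\pi$ is a constant $J(\pi)$. The bias is bounded in $\mathcal H$ on each $\Pi_R$. With $Q_\pi=r+Uh_\pi$,*

$$J(\pi')-J(\pi)=\int(\pi'-\pi)\cdot Q_\pi\,d\mu_{\pi'},\qquad \mathrm dJ(\pi)[\xi]=\int\xi\cdot Q_\pi\,d\mu_\pi. \tag{1}$$

The theorem carries the perturbation theory of Schweitzer (1968) over to policies with infinite memory. It matters that the state is predictive: the belief process of an irreducible hidden Markov model can have many stationary distributions (Kaijser, 1975; Chigansky & van Handel, 2010).

Analyticity cannot be improved to rationality. Let $p$ be the probability that a hidden bit equals 1. Suppose action $a$ halves $p$ and reveals nothing, while action $b$ reveals the bit, resets $p$ to $1/2$ and earns reward 1. For $\pi_a(p)=\frac12+\theta p$ with $|\theta|<\frac12$, the mean time between rewards is

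$$1/J=\sum_{k\ge0}\ \prod_{j=1}^k\left(\tfrac12+\theta2^{-j}\right).$$

This is an entire function of $\theta$ whose Taylor coefficients are all positive, so it is not rational.

**Corollary 3.** *In an ergodic linear PRP, for $\pi\in\Pi$ and any general policy $\sigma$, the expected average reward of $\sigma$ over $T$ steps from $x$ differs from $J(\pi)$ by at most*

$$\frac{2\|h_\pi\|_\infty}{T}+\frac{\max_a\|Q_{\pi,a}\|_\infty}{T}\sum_{t<T}\mathrm E_x^\sigma\|\sigma(\cdot|w_t)-\pi(x_t)\|_1 .$$

In particular, if a Lipschitz policy in $\Pi$ is fed approximate states whose long-run mean error is $\epsilon$, its average reward changes by $O(\epsilon)$.

## 4. Policy search over predictive states

In this section all systems are ergodic. We first identify the target of the search. Let $V_T(x)$ be the largest expected total reward that a general policy can collect in $T$ steps from $x$.

**Lemma 4.** *In an ergodic linear PRP there is a number $g^*$ such that $V_T(x)/T\to g^*$ for every $x$ in the convex hull of $Z$. For every $\varepsilon>0$ there is $\delta>0$ such that, from every state, some general policy with all action probabilities at least $\delta$ has lower average reward at least $g^*-\varepsilon$.*

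So $g^*$ is the optimal average reward from $\mathbf p_0$ whenever $\mathbf p_0$ can be reached from every state. The same is true when $\mathbf p_0$ is the stationary state of the uniform policy, since that state is the mean of a distribution on $Z$. From a transient start one may earn more than $g^*$ by never leaving the transient states.

For a temperature $\tau>0$, the *regularized optimality equation* (cf. Geist et al., 2019) is

$$g+h(x)=\max_{u\in\Delta}\big\{u\cdot(r+Uh)(x)-\tau\psi(u)\big\}. \tag{2}$$

The *mirror ascent flow* from $\pi_0\in\Pi$ is the following differential equation in $\mathcal H^{\mathcal A}$:

$$\frac{d}{ds}z_s=Q_{\pi_s},\qquad\pi_s=\nabla\Phi(z_s),\qquad z_0=\varphi'(\pi_0). \tag{3}$$

In terms of probabilities it reads $\dot\pi_a=(Q_{\pi,a}-\lambda)/\varphi''(\pi_a)$, where $\lambda(x)$ keeps their sum equal to one. For $\varphi=u\log u$ this is the natural policy gradient flow $\dot\pi_a=\pi_a(Q_{\pi,a}-\lambda)$. For $\varphi=-\log u$ it is $\dot\pi_a=\pi_a^2(Q_{\pi,a}-\lambda)$.

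The next theorem is our main result.

**Theorem 5.** *Let $\varphi$ be a regularizer.*

**(A)** *If $\varphi$ is a barrier, then in every ergodic linear PRP:*

1. *equation (2) has a solution with $h\in\mathcal H$ for every $\tau>0$;*
2. *from every $\pi_0\in\Pi$, the flow (3) exists for all $s\ge0$, and $J(\pi_s)$ is nondecreasing with limit $g^*$.*

**(B)** *If $\varphi$ is not a barrier, there are an ergodic linear PRP of dimension 7 with $\mathbf p_0\in Z$, and a number $s_0<\infty$, such that:*

1. *for $\tau<1/s_0$, equation (2) has no bounded solution, even on the set of reachable states;*
2. *the flow from the uniform policy does not exist beyond time $s_0$, and $\sup_sJ(\pi_s)<g^*$ over its interval of existence.*

*For $\varphi=u\log u$, the system in (B) can instead be a communicating POMDP with four hidden states.*

### 4.1. Why a barrier suffices

Along the flow, the integrated bias solves a regularized optimality equation whose rewards grow linearly in $s$. The flow can therefore break down only if solutions of such equations become unbounded. A barrier rules this out.

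**Lemma 6.** *Fix an ergodic linear PSR and a barrier. For every $R$ there is $C_R$ with the following property. If $c\in\mathcal H^{\mathcal A}$ has $\max_a\|c_a\|\le R$, and $(\gamma,v)\in\mathbb R\times\mathcal H$ satisfies*

$$\gamma+v=\Phi(c+Uv), \tag{4}$$

*then $\|v-\min v\|\le C_R$.*

The difficulty is that a large oscillation $S$ of $v$ allows the maximizing policy to explore very little in some states. However, over $S$ steps its expected barrier cost is only $O(S)$, so Lemma 1 applies on that time scale. This makes $v/S$ equicontinuous, and a maximum principle then bounds $S$.

The lemma also yields an iterative method. Put $\pi_k=\nabla\Phi(z_k)$, $z_{k+1}=z_k+\eta_kQ_{\pi_k}$ and $s_k=\sum_{j<k}\eta_j$. Let $\eta_k$ be the largest $\eta\in\{1,\frac12,\frac14,\dots\}$ satisfying

$$\big\|\Phi(z_k+\eta Q_{\pi_k})-\Phi(z_k)-\eta\,\pi_k\cdot Q_{\pi_k}\big\|\le\frac{\eta}{1+s_k}. \tag{5}$$

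**Corollary 7.** *For every barrier, every ergodic linear PRP and every $\pi_0\in\Pi$, this iteration is well defined, and $J(\pi_k)$ is nondecreasing with limit $g^*$.*

### 4.2. Examples in which bounded regularizers fail

The systems in Theorem 5(B) model a machine that is first tuned and then used. There are three actions, *tick*, *work* and *idle*, and three observations, $0$, $1$ and a blank. The machine is specified by a sequence $\rho_k\in[0,1)$ with $\rho_0=0$ and $\sup_k\rho_k=1$. It starts in tuning state $0$.

- In tuning state $k$, *tick* leads to tuning state $k+1$. Either *work* or *idle* locks the machine, with a hidden bit that equals 1 with probability $\rho_k$.
- In a locked state, *work* and *idle* change nothing. The action *tick* displays the bit and returns the machine to tuning state $0$.

All other observations are blank. The action *work* earns the value of the bit, also on the locking step, and the other actions earn nothing.

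From any state, *work* followed by *tick* restores the initial state. Hence the system is ergodic and $\mathbf p_0\in Z$. Ticking $k$ times and then working forever earns $\rho_k$, so $g^*=1$.

As in a classical example of Ross (1983), no deterministic stationary policy earns 1. The unregularized optimality equation therefore has no bounded solution, since its greedy policy would be optimal. Theorem 5(A) applies nevertheless.

For the natural policy gradient we take $\rho_k=1-2^{-k}$. This is a communicating POMDP whose four hidden states record the mode and the bit. The bit is 0 after a reset, and each tuning tick sets it to 1 with probability $1/2$.

A general bounded regularizer can favor rare actions much more strongly than the entropy does, so $\rho_k$ must approach 1 much more slowly. For this we use two probability clocks (Jaeger, 2000):

$$\rho_k=\tfrac12\left(\sin^2\pi k\alpha_1+\sin^2\pi k\alpha_2\right). \tag{6}$$

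Following an idea of Khintchine (1926), we choose the angles so that at every time scale one of the clocks behaves like a rotation of odd period. That clock misses the half turn, which keeps $\rho_k$ away from 1 for as long as we need.

## 5. Conclusion and future work

We showed that the average reward of positive Hölder predictive state policies is analytic in every linear PRP. We also showed that, among the regularizers of Definition 1, barriers are exactly those for which the regularized optimality equation and the mirror ascent flow behave well in all ergodic linear PRPs.

Our search results assume exact policy evaluation and updates over the whole class $\Pi$. Their constants depend on the system, and they give no bound on running time. Extending them to sampled evaluations and parametric policies is a natural next step.

The negative result concerns the equation and the flow. Discrete natural policy gradient iterates are always defined, and we do not know whether their average reward can converge to a suboptimal value.

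## Appendix

Throughout, $C$ denotes constants that depend only on the system. Constants $C_R$ may also depend on $R$ and $\varphi$.

### A. Preliminary estimates

Since $K$ spans $\mathbb R^n$, its relative interior contains a basis $e^1,\dots,e^n$ of $\mathbb R^n$. For a small $\kappa>0$ we have $e^i+\kappa(e^i-x)\in K$ for all $x\in K$. Hence

$$\mathrm P_x(w)\le C\,\mathrm P_{e^i}(w)\qquad(x\in K). \tag{7}$$

As $K$ is bounded, $|G_wx|\le C\mathrm P_x(w)$ on $K$, and so $\|G_w\|\le C\sum_i\mathrm P_{e^i}(w)$. Let $W$ be the set of histories at which a bounded stopping rule stops. Then $\sum_{w\in W}\sigma(w)\mathrm P_{e^i}(w)=1$, which gives

$$\sum_{w\in W}\sigma(w)\|G_w\|\le C. \tag{8}$$

For $x,y\in K$ we have $(x\wedge y)\mathbf m_*=x-y$ and $x\wedge y=x\wedge(y-x)$. Therefore

$$C^{-1}|G_wx\wedge G_wy|\le\mathrm P_x(w)\mathrm P_y(w)|x_w-y_w|\le C|G_wx\wedge G_wy|, \tag{9}$$

$$|G_wx\wedge G_wy|\le C\,\mathrm P_x(w)\|G_w\|\,|x-y|\le C\|G_w\|^2|x-y|. \tag{10}$$

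From (9) and $\min(\mathrm P_x,\mathrm P_y)\le(\mathrm P_x\mathrm P_y)^{1/2}$ we obtain, for $f\in\mathcal H$,

$$|\mathrm P_x(w)f(x_w)-\mathrm P_y(w)f(y_w)|\le C\|f\|_\infty\|G_w\|\,|x-y|+C[f]\,|G_wx\wedge G_wy|^{1/2}. \tag{11}$$

By (10) and (11), the operator taking $f$ to the function $x\mapsto\mathrm P_x(ao)f(x_{ao})$ is bounded on $\mathcal H$.

The closure of an invariant set is invariant, because $x\mapsto x_{ao}$ is continuous where it is defined. By compactness and Zorn's lemma, every nonempty closed invariant set contains a recurrent class.

*Maximum principle.* Let $f$ be continuous, with $f\ge U_\pi f$ for a strictly positive $\pi$. Then the minimizers of $f$ on any nonempty closed invariant set form a closed invariant set. Indeed, at a minimizer the average $U_\pi f$ can be at most $f$ only if every successor is a minimizer.

### B. Proof of Lemma 1

By minimality there is $\ell\ge1$ such that the numbers $\mathrm P_x(w)$ with $|w|=\ell$ determine $x$. Here we use that the prediction of a shorter history is a sum of predictions of longer ones. We call $\sum_t\psi(\sigma(\cdot|w_t))$ the *cost*.

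*Step 1.* We claim that for all $b,d>0$ there is $\kappa>0$ with the following property. If $|x-y|\ge d$ and the expected cost of $\sigma$ over $\ell$ steps from $x$ is at most $b$, then the relative entropy of the $\ell$-step law from $x$ with respect to that from $y$ is at least $\kappa$.

Suppose not. By compactness, a sequence of counterexamples with relative entropy tending to zero has a limit point $(x,y,\sigma)$, with $|x-y|\ge d$. Pinsker's inequality gives $\sigma(w)\mathrm P_x(w)=\sigma(w)\mathrm P_y(w)$ for $|w|=\ell$.

Since $\psi$ is nonnegative and tends to infinity at the boundary of $\Delta$, the cost bound forces $\sigma(\cdot|w)$ to be strictly positive whenever $|w|<\ell$ and $\sigma(w)\mathrm P_x(w)>0$. By induction on the length, $\mathrm P_x(w)>0$ implies $\sigma(w)>0$ for $|w|\le\ell$. So $\mathrm P_y(w)=\mathrm P_x(w)$ whenever $|w|=\ell$ and $\mathrm P_x(w)>0$.

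For each action sequence, both $\mathrm P_x$ and $\mathrm P_y$ are distributions on observation sequences. They therefore agree everywhere, and $x=y$. This is a contradiction.

*Step 2.* Fix $e=e^i$ and $T\ge\ell$, and consider the first $N=\lfloor T/\ell\rfloor$ blocks of length $\ell$. Given $w_{j\ell}$, let $b_j$ be the expected cost of block $j$. Let $k_j$ be the relative entropy between the laws of that block from $x_{j\ell}$ and from $e_{j\ell}$.

The hypothesis gives $\sum_j\mathrm E_x^\sigma b_j\le2B\ell N$. The chain rule and (7) give $\sum_j\mathrm E_x^\sigma k_j\le C$. By Step 1, $|x_{j\ell}-e_{j\ell}|\ge d$ implies $b_j>b$ or $k_j\ge\kappa$. Markov's inequality yields

$$\frac1N\sum_{j<N}\mathrm E_x^\sigma|x_{j\ell}-e_{j\ell}|\le d+C\left(\frac{2B\ell}{b}+\frac1{\kappa N}\right).$$

Sum over $i$, and choose $d$ small, then $b$ large, then $N$ large. For any $\varepsilon'>0$ and all $T$ above a threshold depending on $B$ and $\varepsilon'$, we obtain a time $t\le T$ with $\sum_i\mathrm E_x^\sigma|x_t-e^i_t|\le\varepsilon'$.

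*Step 3.* Write $y-x=\sum_i\beta_ie^i$, where $|\beta_i|\le C|x-y|$. Then $G_wx\wedge G_wy=\sum_i\beta_i\,G_wx\wedge G_we^i$. By (9) and Cauchy–Schwarz,

$$D_t\le C|x-y|^{1/2}\sum_i\sum_{|w|=t}\sigma(w)\,\mathrm P_{e^i}(w)^{1/2}\big(\mathrm P_x(w)|x_w-e^i_w|\big)^{1/2}\le C\big(\varepsilon'|x-y|\big)^{1/2}.$$

Finally, $|Gp\wedge Gq|\le\|G\|^2|p\wedge q|$ for every matrix $G$. Applying (8) to the continuations of $\sigma$ gives $D_T\le CD_t$. Taking $\varepsilon'$ small completes the proof. ∎

### C. Proofs of Theorem 2 and Corollary 3

*A Doeblin–Fortet inequality.* Let $\pi\in\Pi_R$. Define the general policy $\sigma_x$ by $\sigma_x(\cdot|w)=\pi(x_w)$ if $\mathrm P_x(w)>0$, and let it be uniform otherwise. With sums over $|w|=T$,

$$U_\pi^Tf(x)-U_\pi^Tf(y)=\sum_w\sigma_x(w)\big[\mathrm P_x(w)f(x_w)-\mathrm P_y(w)f(y_w)\big]+\sum_w\big(\sigma_x(w)-\sigma_y(w)\big)\mathrm P_y(w)f(y_w).$$

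Apply (8), (11) and Lemma 1 with the logarithmic barrier. For some $T$ depending on $R$, the first sum is at most $(C\|f\|_\infty+\frac12[f])|x-y|^{1/2}$ in absolute value.

For the second sum, use $|\sigma_x-\sigma_y|\mathrm P_y\le|\sigma_x\mathrm P_x-\sigma_y\mathrm P_y|+|\mathrm P_x-\mathrm P_y|$. The function $x\mapsto\sigma_x(w)\mathrm P_x(w)$ has norm at most $C_R$. This is because it arises from the constant 1 by $T$ applications of the bounded operators of Appendix A, each followed by multiplication by some $\pi_a$. We conclude that

$$[U_\pi^Tf]\le\tfrac12[f]+C_R\|f\|_\infty. \tag{12}$$

We use the Ionescu-Tulcea–Marinescu theorem in the form given by Hennion (1993). Suppose that the unit ball of a Banach space is totally bounded for a weaker norm $\|\cdot\|_\infty$. Suppose also that a bounded operator $U$ satisfies $\|Uf\|_\infty\le\|f\|_\infty$ and $\|U^Tf\|\le\frac12\|f\|+C\|f\|_\infty$. Then the essential spectral radius of $U$ is less than one.

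By the Arzelà–Ascoli theorem this applies to $U_\pi$ on the complexification of $\mathcal H$. So 1 is an isolated eigenvalue of finite multiplicity. Iterating (12) shows that the powers of $U_\pi$ are bounded, so this eigenvalue is semisimple. Let $E_\pi$ be its spectral projection. Then $I-U_\pi+E_\pi$ is invertible, and $\frac1N\sum_{t<N}U_\pi^t\to E_\pi$.

*The multiplicity of 1.* By the maximum principle, a fixed function of $U_\pi$ is constant on each recurrent class, and it vanishes if it vanishes on all of them.

Conversely, distinct classes are disjoint compact sets. Given finitely many, there is a Lipschitz $f$ taking any prescribed constant value on each. The fixed function $E_\pi f$ takes the same values there. Thus the multiplicity equals the number of classes, for every $\pi\in\Pi$.

*Part 1.* Let $\pi$ be uniform. Then $U_\pi$ maps the linear function $\beta^\top x$ to $(\mathbf M_*\beta)^\top x$, so it suffices to show that every fixed $f\in\mathcal H$ is linear. With $e=e^1$, (7), (9) and Lemma 1 give

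$$|f(x)-\mathrm E_x^\pi f(e_t)|=|\mathrm E_x^\pi[f(x_t)-f(e_t)]|\le C[f]D_t(x,e,\pi)\to0 .$$

The function $x\mapsto\mathrm E_x^\pi f(e_t)=\sum_{|w|=t}|\mathcal A|^{-t}\mathrm P_x(w)f(e_w)$ is linear. Hence its pointwise limit $f$ is linear too.

*Part 2.* Put $J_\pi=E_\pi r_\pi$ and $h_\pi=(I-U_\pi+E_\pi)^{-1}(r_\pi-J_\pi)$. Then $E_\pi h_\pi=0$, and the stated equation holds.

The map $\pi\mapsto U_\pi$ is continuous and affine. For $\pi'$ near $\pi$, the Riesz projection of $U_{\pi'}$ for a fixed small circle around 1 is therefore analytic in $\pi'$ and has constant rank. Since the multiplicity of 1 does not depend on the policy, no other eigenvalue lies inside the circle. So this projection is $E_{\pi'}$, and $J_\pi$ and $h_\pi$ are analytic.

*Part 3.* With one class, $E_\pi f$ is constant and depends positively on $f$. So $E_\pi f=\int f\,d\mu_\pi$ for a stationary distribution $\mu_\pi$. Evaluating at a point of $Z$ shows that $Z$ carries $\mu_\pi$. Any stationary $\nu$ satisfies $\int f\,d\nu=\int E_\pi f\,d\nu$, which proves uniqueness.

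Integrating $\pi'\cdot Q_\pi=r_{\pi'}+U_{\pi'}h_\pi$ and $\pi\cdot Q_\pi=J(\pi)+h_\pi$ against $\mu_{\pi'}$ gives the first identity in (1). Continuity of $E_\pi$ gives the second.

On $\Pi_R$, iterating the bias equation $T$ times and using (12) gives $[h_\pi]\le C_R(1+\|h_\pi\|_\infty)$. Also $\|h_\pi\|_\infty$ is at most the oscillation of $h_\pi$, because $\int h_\pi\,d\mu_\pi=0$.

Suppose the oscillations were unbounded on $\Pi_R$. Rescale the biases to have minimum 0 and maximum 1. Along a subsequence, these functions and their policies converge uniformly. The limit is a nonconstant continuous $f$ with $f=U_\pi f$ for some $\pi\ge1/R$. By the maximum principle, $f$ equals both its minimum and its maximum on $Z$, a contradiction. ∎

*Corollary 3.* Given $w_t$, the expectation of the next reward plus $h_\pi(x_{t+1})-h_\pi(x_t)-J(\pi)$ equals $(\sigma(\cdot|w_t)-\pi(x_t))\cdot Q_\pi(x_t)$. Sum over $t<T$. ∎

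### D. Proof of Lemma 4

Under a fixed general policy, the expected reward at any step is linear in the initial state, with slope at most $C$ by (8). So the functions $V_T/T$ are convex and uniformly Lipschitz.

Put $g^*=\sup_{x\in Z}\limsup_TV_T(x)/T$. Given $\varepsilon$, choose $x\in Z$ and a subsequence along which $V_T/T$ converges uniformly to a function $f$ with $f(x)\ge g^*-\varepsilon/3$.

For the uniform policy $\pi$ we have $V_T+C\ge V_{T+1}\ge U_\pi V_T-C$, so $f\ge U_\pi f$. By the maximum principle, $f(x)=\min_Kf$. Hence there is $T$ with $V_T\ge(g^*-\varepsilon/2)T$ on all of $K$.

Play in blocks of length $T$. In each block use an optimal $T$-step policy for the current state, mixed at every step with the uniform distribution with weight $|\mathcal A|\delta$. Mixing loses at most $C\delta T^2$ per block. For small $\delta$ this proves the second claim.

It follows that $\liminf_TV_T/T\ge g^*$ on $K$. By convexity, $\limsup_TV_T/T\le g^*$ on the convex hull of $Z$. ∎

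### E. Proof of Lemma 6

Evaluating (4) at a maximizer and at a minimizer of $v$ gives $|\gamma|\le C_R$. We absorb $\gamma$ into $c$ and enlarge $R$, so that $\gamma=0$. Normalize $\min v=0$, and put $S=\max v$ and $\pi=\nabla\Phi(c+Uv)$. Then

$$v(x)\ge u\cdot(c+Uv)(x)-\psi(u)\quad\text{for all }u\in\Delta,\text{ with equality for }u=\pi(x). \tag{13}$$

*Step 1: $[v]\le C_R(1+S)$.* Fix $x,y\in K$ and put $d=|x-y|^{1/2}$. Let $\sigma=\sigma_x$ be as in Appendix C, and write $\psi_t=\psi(\sigma(\cdot|w_t))$. For any integer $T\ge S$, iterating the equality in (13) gives

$$\mathrm E_x^\sigma\sum_{t<T}\psi_t\le RT+S\le BT,\qquad B=R+1 .$$

From $y$, the cost of $\sigma$ could be much larger, so we truncate it. Let $L>0$, and stop at the first $t$ for which $t=T$ or $\psi_0+\dots+\psi_t>LT$. Let $W$ be the set of stopped histories and $W^-$ the set of their proper prefixes.

For $w\in W$, the cost already paid, $\Psi(w)=\sum_{t<|w|}\psi_t$, is at most $LT$. By Markov's inequality, the probability from $x$ of stopping before time $T$ is at most $B/L$.

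Iterating (13) up to the stopping time gives

$$v(y)\ge\sum_{w\in W^-}\sigma(w)\mathrm P_y(w)\,\sigma(\cdot|w)\cdot c(y_w)-\sum_{w\in W}\sigma(w)\mathrm P_y(w)\Psi(w)+\sum_{w\in W}\sigma(w)\mathrm P_y(w)v(y_w).$$

Equality holds when $y$ is replaced by $x$. We compare each of the three sums at $x$ and at $y$.

- The first sums differ by at most $CRTd$, by (8), (10) and (11) applied at each length.
- The second sums differ by at most $CLTd$, by (8) and $\Psi\le LT$.
- The third sums differ by at most $CSd+C[v]\sum_{w\in W}\sigma(w)|G_wx\wedge G_wy|^{1/2}$, by (8) and (11).

In the last sum, the histories of length $T$ contribute at most $D_T(x,y,\sigma)$. By (10), Cauchy–Schwarz and (8), the shorter ones contribute at most

$$Cd\Big(\sum_{w\in W,\,|w|<T}\sigma(w)\mathrm P_x(w)\Big)^{1/2}\Big(\sum_{w\in W}\sigma(w)\|G_w\|\Big)^{1/2}\le Cd\sqrt{B/L}.$$

Take $T=\max\{T_0(B,\varepsilon),\lceil S\rceil\}$, so that Lemma 1 gives $D_T\le\varepsilon d$. Since $x$ and $y$ were arbitrary,

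$$[v]\le C\big((R+L)T+S\big)+C\big(\varepsilon+\sqrt{B/L}\big)[v].$$

Choose $\varepsilon$ and $L$, independently of $S$, so that the last coefficient is at most $1/2$. As $[v]$ is finite, Step 1 follows.

*Step 2: $S\le C_R$.* Suppose there are solutions $v_j$, with rewards $c_j$ of norm at most $R$ and policies $\pi_j$, such that $S_j\to\infty$. By Step 1 we may pass to a subsequence along which $v_j/S_j$ converges uniformly to a continuous $f$ with minimum 0 and maximum 1. We may also assume that a sequence of maximizers of $v_j$ converges.

Use the uniform distribution in (13), divide by $S_j$ and take the limit. This gives $f\ge U_\pi f$ for the uniform policy. By the maximum principle, $f=0$ on $Z$.

Now put $q_j=S_j-v_j\ge0$. Call a state $x$ *high* if there are states $x^j\to x$ for which $q_j(x^j)$ stays bounded. The limit of the maximizers is high, and $f=1$ at every high state. The equality in (13) gives

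$$\psi(\pi_j(x^j))+\sum_a\pi_{j,a}(x^j)\,U_aq_j(x^j)\le q_j(x^j)+R .$$

If $x$ is high, both nonnegative terms on the left stay bounded. Because $\varphi$ is a barrier, the probabilities $\pi_{j,a}(x^j)$ stay away from zero. So $U_aq_j(x^j)$ is bounded for every $a$.

If $\mathrm P_x(ao)>0$, it follows that $q_j(x^j_{ao})$ is bounded for large $j$, while $x^j_{ao}\to x_{ao}$. Thus the high states form a nonempty invariant set. Its closure contains $Z$, so $f=1$ on $Z$. This is a contradiction. ∎

### F. Proofs of Theorem 5(A) and Corollary 7

*An identity valid for every regularizer.* Composition with a smooth function is a smooth map on $\mathcal H^{\mathcal A}$, and it is bounded on bounded sets. By Theorem 2, the vector field in (3) is therefore locally Lipschitz on all of $\mathcal H^{\mathcal A}$. So (3) has a unique maximal solution. Along it, put

$$\gamma_s=\int_0^sJ(\pi_t)\,dt,\qquad v_s=\int_0^sh_{\pi_t}\,dt .$$

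Then $z_s=z_0+sr+Uv_s$. Also $\frac d{ds}\Phi(z_s)=\pi_s\cdot Q_{\pi_s}=J(\pi_s)+h_{\pi_s}$. Integrating gives

$$\gamma_s+v_s=\Phi(c_s+Uv_s),\qquad c_s=z_0-\Phi(z_0)\mathbf 1+sr. \tag{14}$$

If $\pi_0$ is uniform, $c_s$ differs from $sr$ by a constant. In that case $h=v_s/s$ solves (2) with $\tau=1/s$, for a suitable $g$.

*Global existence.* Let $\varphi$ be a barrier. On a bounded time interval $c_s$ is bounded, so Lemma 6 bounds $v_s-\min v_s$ in $\mathcal H$. Then $z_s-(\min v_s)\mathbf 1$ is bounded, and $\pi_s$ stays in some $\Pi_R$.

By Theorem 2, $Q_{\pi_s}$ is then bounded. So $z_s$ has a limit at any finite endpoint, and the solution extends beyond it. Hence the flow exists for all $s\ge0$. The uniform initial policy now gives (A1).

*Convergence.* By (1) and the convexity of $\Phi$,

$$\frac d{ds}J(\pi_s)=\int Q_{\pi_s}^\top\nabla^2\Phi(z_s)\,Q_{\pi_s}\,d\mu_{\pi_s}\ge0 .$$

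Thus $\gamma_s\le sJ(\pi_s)$. For every $u\in\Delta$ with entries at least $\delta$, equation (14) gives

$$\gamma_s+v_s\ge u\cdot(sr+Uv_s)-b_\delta,$$

where $b_\delta$ depends on $\delta$, $\varphi$ and $\pi_0$, but not on $s$.

Sum this inequality along the policy provided by Lemma 4, divide by the number of steps, and take the limit. Since $v_s$ is bounded, we obtain

$$J(\pi_s)\ge\gamma_s/s\ge g^*-\varepsilon-b_\delta/s .$$

On the other hand $J(\pi_s)\le g^*$, because $J(\pi_s)$ is the average reward of a policy started in $Z$. This proves (A2). ∎

*Corollary 7.* By Taylor's formula, the left side of (5) is $O(\eta^2)$. This bound is uniform when $Q_{\pi_k}$ is bounded and $z_k$ is bounded up to an additive constant. So $\eta_k$ is well defined. Convexity of $\Phi$ gives $(\pi_{k+1}-\pi_k)\cdot Q_{\pi_k}\ge0$ pointwise, and (1) shows that $J(\pi_k)$ is nondecreasing.

Let $\zeta_k$ be the sum, over the first $k$ iterations, of the function inside the norm in (5). Since $t\le2\log(1+t)$ on $[0,1]$,

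$$\|\zeta_k\|\le\sum_{j<k}\frac{\eta_j}{1+s_j}\le2\log(1+s_k).$$

With $\gamma_k=\sum_{j<k}\eta_jJ(\pi_j)$ and $v_k=\sum_{j<k}\eta_jh_{\pi_j}$, the computation leading to (14) now gives

$$\gamma_k+v_k=\Phi(c_{s_k}-\zeta_k\mathbf 1+Uv_k).$$

If $s_k$ were bounded, Lemma 6 and Theorem 2 would bound $Q_{\pi_k}$, and would bound $z_k$ up to constants. The steps $\eta_k$ would then stay away from zero, a contradiction. So $s_k\to\infty$. The comparison used above gives

$$J(\pi_k)\ge g^*-\varepsilon-\frac{b_\delta+2\log(1+s_k)}{s_k},$$

and the claim follows. ∎

### G. Proof of Theorem 5(B)

Now $\psi$ is continuous on the simplex of three actions, with $0\le\psi\le M$ for some $M$. Define

$$\omega(\eta)=\max_{\|u-u'\|_1\le2\eta}|\psi(u)-\psi(u')|,\qquad\Gamma(t)=\sup_{0<\eta\le1}\frac{(\omega(\eta)-t)^+}{\eta}.$$

Since $\omega(\eta)\to0$ as $\eta\to0$, the function $\Gamma$ is finite and nonincreasing on $t>0$. It depends only on $\varphi$.

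*Step 1: the angles.* We construct $\alpha_1,\alpha_2$ and a constant $C_0$ such that the sequence (6) satisfies $\rho_k<1$, $\sup_k\rho_k=1$ and

$$\Gamma(1-\rho_k)\le C_0(k+1)\quad\text{for all }k\ge0. \tag{15}$$

Let $n_0=0$ and $n_1=1$. For $j\ge1$ put

$$t_j=9^{-n_{j-1}}/8,\qquad k_j=3^{n_{j+1}-n_{j-1}}/6 .$$

Recursively choose an integer $n_{j+1}\ge n_j+j$ so large that $k_j\ge\Gamma(t_{j+1})$. This is possible because $t_{j+1}$ depends only on $n_j$. Set

$$\alpha_1=\sum_{j=1,3,5,\dots}3^{-n_j},\qquad\alpha_2=\sum_{j=2,4,6,\dots}3^{-n_j}.$$

The angle $\alpha$ that contains the term $3^{-n_{j+1}}$ is within $\frac32\,3^{-n_{j+1}}$ of a multiple of $3^{-n_{j-1}}$. Every such multiple is at distance at least $3^{-n_{j-1}}/2$ from $\frac12+\mathbb Z$. So for $k\le k_j$, the distance from $k\alpha$ to $\frac12+\mathbb Z$ is at least $3^{-n_{j-1}}/4$. Since $|\cos\pi t|$ is at least twice the distance from $t$ to $\frac12+\mathbb Z$, we get $1-\rho_k\ge t_j$.

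For $k\le k_1$ this gives $\Gamma(1-\rho_k)\le\Gamma(t_1)$. As $k_j\to\infty$, any larger $k$ satisfies $k_j<k\le k_{j+1}$ for some $j$. Then $\Gamma(1-\rho_k)\le\Gamma(t_{j+1})\le k_j<k$. This proves (15).

Suppose a nontrivial integer combination of $\alpha_1$ and $\alpha_2$ were an integer. Multiply it by $3^{n_j}$, where $j$ is large and the coefficient of $3^{-n_{j+1}}$ is nonzero. The terms after the $j$-th must then sum to an integer. But the gaps between the $n_j$ tend to infinity, so this sum is nonzero and smaller than 1 in absolute value.

Hence $1,\alpha_1,\alpha_2$ are rationally independent. By Kronecker's theorem, the points $(k\alpha_1,k\alpha_2)$ are dense modulo 1. In particular $\sup_k\rho_k=1$.

*Step 2: the representation.* Represent tuning state $k$ by

$$(1,\ \cos2\pi k\alpha_1,\ \sin2\pi k\alpha_1,\ \cos2\pi k\alpha_2,\ \sin2\pi k\alpha_2,\ 0,\ 0).$$

Represent the locked state with bit probability $\rho$ by $(0,0,0,0,0,\rho,1-\rho)$. Write $x^{(i)}$ for the coordinates, take $\mathbf m_*=(1,0,0,0,0,1,1)$, and put $\lambda(x)=x^{(1)}/2-(x^{(2)}+x^{(4)})/4$. The nonzero operators are as follows.

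- *Tick* with a blank rotates both clocks and erases the last two coordinates.
- *Tick* with observation 1 maps $x$ to $x^{(6)}\mathbf p_0$, and with observation 0 it maps $x$ to $x^{(7)}\mathbf p_0$.
- *Work* or *idle* with a blank maps $x$ to $\big(0,0,0,0,0,\ x^{(6)}+\lambda(x),\ x^{(7)}+x^{(1)}-\lambda(x)\big)$.

The expected reward of *work* is the sixth coordinate of the new state, so this is a linear PRP.

The reachable states span $\mathbb R^7$, by density. The three outcomes of one tick predict $x^{(1)}$, $x^{(6)}$ and $x^{(7)}$. Blank ticks followed by *work* and *tick* predict $\lambda$ at each rotation of $x$. These determine the remaining coordinates, because the four numbers $e^{\pm2\pi i\alpha_1},e^{\pm2\pi i\alpha_2}$ are distinct. So the representation is minimal. The same tests show that the belief representation of the four-state POMDP is minimal.

*Step 3: no bounded solution.* Let $s=1/\tau\ge2$. Multiplied by $s$, equation (2) reads $\gamma+v=\Phi(sr+Uv)$. Suppose it holds on the reachable states. Let $v_k$ be the value of $v$ at tuning state $k$, normalized by $v_0=0$. Let $\bar v_k$ be its value at the locked state with probability $\rho_k$. At that locked state,

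$$\gamma=\max_{u\in\Delta}\big\{s\rho_ku_{\rm work}-u_{\rm tick}\bar v_k-\psi(u)\big\}. \tag{16}$$

Let $F(\rho)$ be the maximum of $s\rho u_{\rm work}-\psi(u)$ subject to $u_{\rm tick}=0$. Then $\gamma\ge F(\rho_k)$ for all $k$, so by continuity

$$\gamma\ge F(1)\ge s-M .$$

By the symmetry of $\psi$, the maximum defining $F(\rho)$ is attained with $u_{\rm work}\ge1/2$. Hence $F(1)-F(\rho)\ge s(1-\rho)/2\ge1-\rho$.

Take the maximizer in (16), with $\eta=u_{\rm tick}>0$, and move the mass $\eta$ from *tick* to *work*. This shows that $\gamma+\eta\bar v_k\le F(\rho_k)+\omega(\eta)$. Therefore $\eta\bar v_k\le\omega(\eta)-(1-\rho_k)$, and (15) gives

$$\bar v_k\le C_0(k+1). \tag{17}$$

For the entropy, with $\rho_k=1-2^{-k}$, we obtain (17) directly. Here $\Phi$ is the log-sum-exp function up to a constant, so (16) and $\gamma\ge F(1)$ give $e^{s\rho_k}+1+e^{-\bar v_k}\ge e^s+1$. Thus $e^{-\bar v_k}\ge1-\rho_k=2^{-k}$, and (17) holds with $C_0=1$.

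At tuning state $k$, the equation and $\psi\ge0$ give

$$\gamma+v_k\le\max\{v_{k+1},\ s\rho_k+\bar v_k\}.$$

Put $s_0=2(M+C_0+1)$ and let $s>s_0$. Since $\rho_0=0$, we have $\rho_k\le(k+1)/2$ for all $k$. By (17),

$$s\rho_k+\bar v_k\le(k+1)(s/2+C_0)<(k+1)\gamma .$$

So $v_k\ge k\gamma$ implies $v_{k+1}\ge(k+1)\gamma$. As $v_0=0$ and $\gamma>0$, the function $v$ is unbounded. This proves (B1).

*Step 4: the flow.* If the flow from the uniform policy existed at a time $s>s_0$, then (14) would provide a bounded solution, contrary to Step 3.

While the flow exists, $U_{\rm work}=U_{\rm idle}$ gives, at every state of $Z$,

$$\varphi'(\pi_{s,\rm work})-\varphi'(\pi_{s,\rm idle})=z_{s,\rm work}-z_{s,\rm idle}=s\,r_{\rm work}\le s_0 .$$

If $\pi_{s,\rm work}\ge1/2$, then $\varphi'(\pi_{s,\rm idle})\ge\varphi'(1/2)-s_0$. Since $\varphi'(0+)=-\infty$, this forces $\pi_{s,\rm idle}\ge\kappa$ for a constant $\kappa\in(0,1/2]$ that depends neither on $s$ nor on the state. In all cases, therefore, $\pi_{s,\rm work}\le1-\kappa$ on $Z$.

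Only *work* earns a reward, and that reward is at most 1. So $J(\pi_s)\le1-\kappa<g^*$, which proves (B2). ∎

## References

Aberdeen, D., Buffet, O., and Thomas, O. Policy-gradients for PSRs and POMDPs. In *AISTATS*, 2007.

Agarwal, A., Kakade, S.M., Lee, J.D., and Mahajan, G. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research*, 22(98), 2021.

Alvarez, F., Bolte, J., and Brahic, O. Hessian Riemannian gradient flows in convex programming. *SIAM Journal on Control and Optimization*, 43(2), 2004.

Benoist, T., Fraas, M., Pautrat, Y., and Pellegrini, C. Invariant measure for quantum trajectories. *Probability Theory and Related Fields*, 174, 2019.

Benoist, T., Hautecœur, A., and Pellegrini, C. Quantum trajectories. Spectral gap, quasi-compactness & limit theorems. arXiv:2402.03879, 2024.

Blackwell, D. and Dubins, L. Merging of opinions with increasing information. *Annals of Mathematical Statistics*, 33(3), 1962.

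Borkar, V.S. Average cost dynamic programming equations for controlled Markov chains with partial observations. *SIAM Journal on Control and Optimization*, 39(3), 2000.

Cayci, S., He, N., and Srikant, R. Finite-time analysis of natural actor-critic for POMDPs. *SIAM Journal on Mathematics of Data Science*, 2024.

Chigansky, P. and van Handel, R. A complete solution to Blackwell's unique ergodicity problem for hidden Markov chains. *Annals of Applied Probability*, 20(6), 2010.

Demirci, Y.E., Kara, A.D., and Yüksel, S. Average cost optimality of partially observed MDPs: Contraction of nonlinear filters and existence of optimal solutions and approximations. *SIAM Journal on Control and Optimization*, 62(6), 2024.

Even-Dar, E., Kakade, S.M., and Mansour, Y. Online Markov decision processes. *Mathematics of Operations Research*, 34(3), 2009.

Geist, M., Scherrer, B., and Pietquin, O. A theory of regularized Markov decision processes. In *ICML*, 2019.

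Golowich, N., Moitra, A., and Rohatgi, D. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.

Grinberg, Y. and Precup, D. Average reward optimization objective in partially observable domains. In *ICML*, 2013.

Grosof, I., Maguluri, S.T., and Srikant, R. Convergence for natural policy gradient on infinite-state average-reward Markov decision processes. Preprint, 2024.

Hennion, H. Sur un théorème spectral et son application aux noyaux lipchitziens. *Proceedings of the American Mathematical Society*, 118(2), 1993.

Hsu, S.-P. Coupled projective accessibility for average-cost POMDPs. arXiv:2612.09528, 2026.

Hsu, S.-P., Chuang, D.-M., and Arapostathis, A. On the existence of stationary optimal policies for partially observed MDPs under the long-run average cost criterion. *Systems & Control Letters*, 55(2), 2006.

Jaeger, H. Observable operator models for discrete stochastic time series. *Neural Computation*, 12(6), 2000.

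Kaijser, T. A limit theorem for partially observed Markov chains. *Annals of Probability*, 3(4), 1975.

Kakade, S.M. A natural policy gradient. In *NIPS*, 2001.

Kerimkulov, B., Leahy, J.-M., Šiška, D., Szpruch, L., and Zhang, Y. A Fisher–Rao gradient flow for entropy-regularised Markov decision processes in Polish spaces. arXiv:2310.02951, 2023.

Khintchine, A. Über eine Klasse linearer diophantischer Approximationen. *Rendiconti del Circolo Matematico di Palermo*, 50, 1926.

Littman, M.L., Sutton, R.S., and Singh, S. Predictive representations of state. In *NIPS*, 2001.

Müller, J. and Cayci, S. Essentially sharp estimates on the entropy regularization error in discrete discounted Markov decision processes. arXiv:2406.04163, 2024.

Platzman, L.K. Optimal infinite-horizon undiscounted control of finite probabilistic systems. *SIAM Journal on Control and Optimization*, 18(4), 1980.

Ross, S.M. *Introduction to Stochastic Dynamic Programming*. Academic Press, 1983.

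Schweitzer, P.J. Perturbation theory and finite Markov chains. *Journal of Applied Probability*, 5(2), 1968.
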